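# The limits of outlier detection and trimmed estimation based on interdistances

Claude

*Autonomous unpublished manuscript*

## Abstract

Many robust estimators for data in Hilbert spaces are weighted means and covariances whose weights are computed from interdistances. We say that such an estimator has order $k$ if it gives equal weights to observations that cannot be told apart by the $k$-point configurations containing them, however often the comparison is iterated. We determine how robust these estimators can be in the worst case over clean samples whose covariance eigenvalues satisfy $\lambda_1\le 1$ and $\sum_j\lambda_j^k\le d$. For fixed $k\ge2$ and a contamination proportion $\varepsilon$ bounded away from $1/2$, the smallest attainable maximum bias of the mean is, up to constants,
$$\max\{\varepsilon^{1/2}d^{1/(2k+2)},\ \varepsilon^{(k+1)/(2k)}d^{1/(2k)}\}.$$
For fixed $\varepsilon$, a bias bounded in $d$ requires $k$ to grow at least like $\log d$, and this growth suffices. Under an eigenvalue gap and a kurtosis bound on the first score, the best breakdown point of the first principal component is of order $1/d$ for fixed $k$. The rates are attained by a sequential trimming scheme. The impossibility results come from explicit non-Gaussian samples whose outliers are undetectable at order $k$.

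*Key Words:* Breakdown point; Data depth; Expander graphs; Maximum bias; Principal components; Robust statistics.

## 1 Introduction

Curves, surfaces and images are naturally treated as points of a Hilbert space. Screening such data for outliers is difficult, because the usual multivariate tools need an invertible covariance matrix. The distances between observations, however, are always available. Gervini (2010) used them to define the $\alpha$-radius of an observation, its distance to the $\lceil\alpha n\rceil$th closest sample point. Trimming the largest radii gives mean and covariance estimators with breakdown point up to $1/2$. One of his aims was to obtain principal components more resistant than the spherical components of Locantore et al. (1999) and Gervini (2008).

Many other measures of outlyingness are built in the same way. Modal depth (Cuevas et al. 2007), the Krum score (Blanchard et al. 2017) and distance profiles (Dubey et al. 2024) compare an observation with the other points one at a time. Spatial depth (Vardi and Zhang 2000) and lens depth (Liu and Modarres 2011) compare it with pairs of points.

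A high breakdown point only guarantees that the bias is finite. Suppose the clean data span $d$ dimensions, with variance at most one in every direction. Then a proportion $\varepsilon$ of outliers can move the spatial median, or a mean computed after removing distant points, by an amount of order $\varepsilon\sqrt d$ (Lai et al. 2016; Diakonikolas et al. 2019). Spectral reweighting methods attain the optimal order $\sqrt\varepsilon$ in every dimension (Dong et al. 2019; Zhu et al. 2022; Oliveira et al. 2026).

These negative results concern one estimator at a time. They leave open whether a better distance-based measure, or repeated use of one, could close the gap. Bounds for a whole class are known under affine equivariance (Maronna 1976; Chen and Cherapanamjeri 2023), but distance-based estimators are generally not affine equivariant. Choudhary et al. (2024) relate dimension-free estimation to the computation of leading eigenvectors, but their reduction does not bound the bias of this class.

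In this article we answer the question for all estimators that weight each observation through the $k$-point configurations it belongs to. For fixed $k$ and $\varepsilon$, the best worst-case bias is of order $d^{1/(2k)}$. So pairwise comparisons can achieve $d^{1/4}$, which is much better than the radii, but nothing smaller. Triples can achieve $d^{1/6}$, and no fixed $k$ removes the dimension. We also find the dependence on $\varepsilon$, and the order of the best breakdown point of the first principal component. In all these results $d$ may be an effective dimension. They are worst-case results, and we make no lower-bound claim for purely Gaussian clean data.

The main contribution is the impossibility half. It adapts the idea that anonymous local computations cannot distinguish a graph from its covers (Angluin 1980). Graphs were used as data by Hopkins and Li (2019), for conditional hardness results of a different kind. Our estimator is a variant of the filter of Diakonikolas et al. (2019). Schatten norms and powers of the covariance appear in Jambulapati et al. (2020) and Diakonikolas et al. (2023); what we add on that side is an analysis that is sharp for each fixed power.

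Section 2 defines the estimators and Section 3 states the main results. Section 4 describes the undetectable outliers, for samples and for populations. All proofs are in the Appendix.

## 2 Estimators of order $k$: definition

Throughout, $\mathcal H$ is a real, separable, infinite-dimensional Hilbert space and $k\ge2$ is an integer. We write $x^{\otimes2}=x\otimes x$, and $D(x_1,\dots,x_k)$ for the matrix of interdistances of $k$ points.

Given a sample $X_1,\dots,X_n$, attach the same label $L_0(i)$ to every observation. Let $L_{t+1}(i)$ be the multiset of the $n^{k-1}$ records
$$\big(D(X_i,X_{i_2},\dots,X_{i_k}),\,L_t(i),L_t(i_2),\dots,L_t(i_k)\big),\qquad 1\le i_2,\dots,i_k\le n. \tag{1}$$
We call $L_1(i)$ the *$k$-profile* of $X_i$. For $k=2$ it amounts to the sorted list of the distances $d_{ij}=\|X_i-X_j\|$. Two observations have the same *type* if their labels agree for all $t$. This is a form of Weisfeiler–Leman refinement; see Delle Rose et al. (2023) for related refinements of point clouds.

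A function of $i$ is *admissible* if it is constant on types. The partition given by $L_t$ eventually stops changing, so an admissible $f$ is a function of some $L_t$. Therefore, for any $h$, the function
$$i\mapsto\sum_{i_2,\dots,i_k}h\{D(X_i,X_{i_2},\dots,X_{i_k}),f(i),f(i_2),\dots,f(i_k)\} \tag{2}$$
is admissible too. So are the ranks of an admissible function, provided ties are treated equally.

A location estimator has *order $k$* if, on every sample, it can be written as
$$\mu_w=\frac{\sum_i w_iX_i}{\sum_i w_i}$$
with admissible real weights. A covariance estimator has order $k$ if it has the form $\sum_i v_i(X_i-\hat\mu)^{\otimes2}$, where $\hat\mu$ has order $k$ and the $v_i$ are admissible, non-negative and not all zero. A unit eigenfunction for its largest eigenvalue is a first principal component of order $k$. Nothing is assumed about smoothness or computing time, and the weights may otherwise depend on the whole sample.

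Trimming by $\alpha$-radii, modal depth, Krum scores or distance profiles has order 2, when tied observations share their weight equally. Trimming by spatial or lens depth has order 3. By (2), recomputing these measures after trimming does not increase the order.

Centering does not increase it either. If $\tilde w_i=w_i/\sum_jw_j$ and $G_{ij}=\langle X_i-\mu_w,X_j-\mu_w\rangle$, then
$$G_{ii}=\sum_j\tilde w_jd_{ij}^2-\frac12\sum_{j,l}\tilde w_j\tilde w_ld_{jl}^2,\qquad G_{ij}=\frac{G_{ii}+G_{jj}-d_{ij}^2}{2}. \tag{3}$$
The spatial median, when unique, is obtained by iterating the weights $(\delta+G_{ii})^{-1/2}$ and letting $\delta\to0$. So it has order 2, and so do the spherical principal components.

The definition does not cover algorithms that separate observations by random choices. In general it also excludes methods that optimize over all directions of $\mathcal H$.

We now define the estimator that attains the optimal rates. For $w\in[0,1]^n$, $w\neq0$, let
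$$|w|=\frac1n\sum_iw_i,\qquad \mathfrak S_w=\frac1n\sum_iw_i(X_i-\mu_w)^{\otimes2},\qquad \tau_i=\langle X_i-\mu_w,\mathfrak S_w^{k-1}(X_i-\mu_w)\rangle .$$
Note that $n^{-1}\sum_iw_i\tau_i=\operatorname{tr}\mathfrak S_w^k$. Fix a trimming proportion $\beta\in(0,1)$ and start from $w_i=1$. As long as $|w|>1-\beta$ and $\mathfrak S_w\ne0$, make the replacement
$$w_i\leftarrow w_i(1-s\tau_i),\qquad s=\min\left\{\frac1{\max_{j:w_j>0}\tau_j},\ \frac{|w|-(1-\beta)}{\operatorname{tr}\mathfrak S_w^k}\right\}. \tag{4}$$
Each step sets a new weight to zero or ends the procedure, so there are at most $\beta n+1$ steps. With the final weights $\hat w$, the *sequentially trimmed estimators* are $\hat\mu=\mu_{\hat w}$ and $\widehat{\mathfrak C}=\mathfrak S_{\hat w}/|\hat w|$.

Since
$$\tau_i=n^{-(k-1)}\sum_{i_2,\dots,i_k}w_{i_2}\cdots w_{i_k}\,G_{ii_2}G_{i_2i_3}\cdots G_{i_ki},$$
(2) and (3) show that these estimators have order $k$. The weights are invariant under shifts, rescaling and unitary maps. For $k=2$ a step costs $O(n^2)$ operations once the interdistances are known.

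## 3 Finite sample properties: maximum bias and breakdown point

Let $X_1^0,\dots,X_n^0$ be a clean sample with mean $\mu_0$ and covariance $\mathfrak C_0=n^{-1}\sum_i(X_i^0-\mu_0)^{\otimes2}$. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$ and a first unit eigenfunction by $\phi_1$. Its Schatten norm is $\|\mathfrak C_0\|_k=(\sum_j\lambda_j^k)^{1/k}$. If $\lambda_1>0$, the kurtosis of the first score is
$$\kappa=\frac{1}{n\lambda_1^2}\sum_i\langle X_i^0-\mu_0,\phi_1\rangle^4 .$$
An *$\varepsilon$-contamination* is any sample $X_1,\dots,X_n$ that differs from the clean one in at most $\varepsilon n$ places.

**Proposition 1.** *Let $0<\varepsilon<\beta/(1+\beta)$, and put*
$$\gamma=\beta+\varepsilon,\qquad \rho=\frac\varepsilon\beta,\qquad\theta=\frac{\rho}{1-\varepsilon},\qquad\Delta=\frac{\rho^{1/k}\|\mathfrak C_0\|_k}{1-\theta}.$$
*For every $\varepsilon$-contamination, the sequentially trimmed mean satisfies*
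$$\|\hat\mu-\mu_0\|\le\frac{\sqrt{\gamma\lambda_1}+3\sqrt{\varepsilon\Delta}}{1-\beta}. \tag{5}$$
*If $\gamma<1$ and $\lambda_1>0$, any first principal component $\hat\phi_1$ of $\widehat{\mathfrak C}$ satisfies*
$$(\lambda_1-\lambda_2)\big(1-\langle\hat\phi_1,\phi_1\rangle^2\big)\le9\Delta+\lambda_1\Big(\sqrt{\kappa\gamma}+\frac\gamma{1-\gamma}\Big). \tag{6}$$

In particular the usual breakdown point of $\hat\mu$ is at least $\beta/(1+\beta)$, which approaches $1/2$ as $\beta\to1$.

For $d\ge1$, let $\mathcal S_k(d)$ be the family of clean samples, of any size, with
$$\lambda_1\le1,\qquad\sum_j\lambda_j^k\le d .$$
Here $d$ is an effective dimension. The family contains all samples with $\lambda_1\le1$ and $\operatorname{rank}\mathfrak C_0\le d$, and also samples of arbitrarily large rank. Define
$$B_k(\varepsilon,d)=\inf_{\hat\mu}\ \sup\|\hat\mu-\mu_0\| ,$$
where the infimum is over estimators of order $k$ and the supremum is over $\varepsilon$-contaminations of samples in $\mathcal S_k(d)$.

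**Theorem 1.** *Let $k\ge2$, $d\ge1$, $0<\varepsilon<1/2$, and $\psi=\max\{d^{1/(k+1)},(\varepsilon d)^{1/k}\}$. Then*
$$\frac{\sqrt{\varepsilon\psi}}{5k}\ \le\ B_k(\varepsilon,d)\ \le\ \frac{15\sqrt{\varepsilon\psi}}{(1-2\varepsilon)^{3/2}} .$$
*The upper bound is achieved by sequential trimming with $\beta=\min\{4\varepsilon d^{1/(k+1)},\,1/(2-2\varepsilon)\}$. The lower bound holds on a single contaminated sample, the same for all estimators of order $k$, whose clean version has $\operatorname{rank}\mathfrak C_0\le d$.*

Each additional point in the configurations therefore gives a polynomial improvement in $d$. The next result says how many points are needed to match the spectral methods.

**Theorem 2.** *Let $k\ge2$, $d\ge1$ and $0<\varepsilon<1/2$. If $k\ge\log d$, then $B_k(\varepsilon,d)\le25\sqrt\varepsilon/(1-2\varepsilon)^{3/2}$. Conversely, for each $M>0$ there is $c_M>0$, depending only on $M$, such that $B_k(\varepsilon,d)\le M\sqrt\varepsilon$ implies $k\ge c_M\log(\varepsilon d)$.*

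A principal component can only be estimated robustly if it is well separated and is not itself produced by a few observations. So let $\mathcal T_k(d)$ consist of the samples in $\mathcal S_k(d)$ with $\lambda_1=1$, $\lambda_2\le1/2$ and $\kappa\le3$. The breakdown point $\varepsilon^*(\hat\phi_1)$ over this family is the infimum of the $\varepsilon\le1$ for which some $\varepsilon$-contamination of some member makes $\hat\phi_1$ orthogonal to $\phi_1$. We set it to 1 if there is no such $\varepsilon$.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $k\ge2$ and $d\ge1$, every first principal component of order $k$ has*
$$\varepsilon^*(\hat\phi_1)\le C^k/d$$
*over $\mathcal T_k(d)$. This remains true if the family is restricted to $\operatorname{rank}\mathfrak C_0\le d$. On the other hand, sequential trimming with $\beta=.01$ gives $\langle\hat\phi_1,\phi_1\rangle^2>1/2$ throughout $\mathcal T_k(d)$ whenever $\varepsilon\le150^{-k}/(100\,d)$.*

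For fixed $k$, then, the best breakdown point has order $1/d$. This resembles Maronna's (1976) bound for M-estimators of scatter, although no affine equivariance is involved.

The $\alpha$-radii fall short of what order 2 allows, as a variant of the standard example shows. Take orthonormal $e_0,e_1,\dots$ and the $n=4J$ points $\pm e_1\pm\sqrt T e_j$, $2\le j\le J+1$, where $2\le T\le J$. The nonzero eigenvalues are $1$ and $T/J$, the latter $J$ times. Move $\varepsilon n$ points to $\frac12\sqrt Te_0$, with $\varepsilon n+2<\lceil\alpha n\rceil$. The outliers have radii at most $(1+5T/4)^{1/2}$, and the other points have radii at least $(2T)^{1/2}$. So the outliers keep at least a proportion $\varepsilon$ of the weight, and the bias is at least $\varepsilon\sqrt T/2$.

The choice $T=J$ gives the square root of the dimension. The choice $T=\sqrt J$ gives $\sum_j\lambda_j^2=2$, so the maximum bias over $\mathcal S_2(2)$ is infinite. If the outliers are instead split evenly between $\pm\frac12\sqrt Te_0$, then $e_0$ is an eigenfunction of the trimmed covariance with eigenvalue at least $\varepsilon T/4$, while the other eigenvalues stay bounded. The breakdown point over $\mathcal T_2(2)$ is therefore zero. Sequential trimming with $k=2$ has bounded bias and a positive breakdown point on these same families.

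## 4 Undetectable outliers in samples and populations

Let $A_0$ and $A_1$ be square 0–1 matrices of sizes $N$ and $mN$, with exactly $q$ ones in every row and column. Denote the rows of the block-diagonal matrix $\operatorname{diag}(A_0,A_1)$ by $y_v$, $v\in V=V_0\cup V_1$. We regard them as points of $\mathcal H$ through any orthonormal system. The $N$ points indexed by $V_0$ will be the outliers.

We call this sample a *camouflage* with parameters $(q,N,m,K)$, where $K\ge1$, if

- **(C1)** all the $y_v$, $v\in V$, have the same $k$-profile;
- **(C2)** $\|A_1u\|^2\le Kq\|u\|^2$ for every $u$ whose coordinates add up to zero.

It helps to view $A_0$ and $A_1$ as bipartite graphs, so that inner products count common neighbours. Condition (C1) holds when the two graphs look alike locally. Condition (C2) says that the second graph is an expander, so the scatter matrix of the good points has eigenvalues at most $Kq$. The outliers form a separate piece of the graph, and this creates an eigenvalue $q^2$.

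**Proposition 2.** *(a) If $q$ and $m$ are powers of two with $1\le m\le q$, there is a camouflage with parameters $(q,q^k,m,4k^2)$.*

*(b) For each prime $p\equiv1\pmod4$ there is a constant $C_p\geq 1$ with the following property. For each $k$ there is an $N\le C_p^k$ such that a camouflage with parameters $(p+1,N,m,4)$ exists for every power of two $m$.*

Part (b) uses graphs without short cycles. Such graphs are known to reach the density $q\asymp N^{1/k}$ only for a few values of $k$. Part (a) obtains this exponent for every $k$ by allowing short cycles, provided both graphs have the same ones.

**Proposition 3.** *Consider a camouflage with parameters $(q,N,m,K)$. Suppose that $n=(m+1)N$, or that $n>(m+1)N$ and $m=q$. Then there is a clean sample of size $n$, with $\lambda_1\le1$ and $\operatorname{rank}\mathfrak C_0\le mN$, in which $N$ points can be replaced so that every estimator of order $k$ satisfies*
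$$\|\hat\mu-\mu_0\|^2\ge\frac Nn\cdot\frac qK .$$

Replicating every point equally often does not change the types, so the sample size can be made arbitrarily large. The sample has many exact ties. However, an estimator that is continuous there has nearly the same bias on a whole neighbourhood. The failure also occurs for distributions without atoms, as we now show.

For a probability $P$ on $\mathcal H$, define labels $L_t(x)$ as in (1), replacing the multiset by the distribution of the record when $X_2,\dots,X_k$ are drawn independently from $P$. A weight function $w_P$ has order $k$ if it is a measurable function of the labels; that function may depend on $P$. The associated functional is $\mu(P)=E\{w_P(X)X\}/E\{w_P(X)\}$. The population $\alpha$-radius weights have order 2.

**Proposition 4.** *Consider a camouflage and a constant $c>0$. Let $Z$ be any random element orthogonal to all the $y_v$, let $U$ be uniform on $V$ and independent of $Z$, and let $P$ be the distribution of $X=Z+cy_U$. For every weight function of order $k$, $w_P(X)$ is independent of $U$.*

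Here $P$ is a gross-error model with $\varepsilon=1/(m+1)$, in which the outliers are the observations with $U\in V_0$. The proposition says that any detection rule of order $k$ flags outliers and good observations with exactly the same probability.

For instance, let $Z$ be a nondegenerate Gaussian element with eigenvalues at most one, and take $c^2=mN/(Kq)$. The good observations then have eigenvalues at most one. By (11) below, the squared bias of $\mu(P)$, whenever it is defined, is at least $\varepsilon q/K$. An estimator that is consistent for its functional has this asymptotic bias under random sampling from $P$.

The vectors $y_v$ are sparse, so these examples have heavy tails in some directions. We do not know the optimal rates when the clean data are required to be Gaussian or uniformly sub-Gaussian.

## Appendix

### Proof of Proposition 1

Let $\mathcal O$ be the set of replaced indices and $\mathcal I$ its complement. The hypothesis gives $\varepsilon<1/2$ and $\varepsilon\le\rho\le\theta<1$. Call a weight vector produced by the procedure *balanced* if
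$$\frac1n\sum_{i\in\mathcal O}w_i\tau_i\le\rho\operatorname{tr}\mathfrak S_w^k .$$
In a step (4) from an unbalanced vector, more than a proportion $\rho$ of the removed mass comes from $\mathcal O$.

Some vector is balanced. This is clear if the procedure ends with $\mathfrak S_w=0$. Otherwise it removes mass $\beta$, and if no vector were balanced $\mathcal O$ would lose more than $\rho\beta=\varepsilon$, which is impossible.

Let $w$ be the first balanced vector, and put $a=n^{-1}\sum_{\mathcal I}w_i$ and $b=n^{-1}\sum_{\mathcal O}w_i$. All earlier vectors were unbalanced, so $b\le\varepsilon-\rho(1-|w|)\le\varepsilon|w|$. Hence
$$b/a\le\varepsilon/(1-\varepsilon)<1. \tag{7}$$

Write $\mathfrak S=\mathfrak S_w$ and $\mathfrak B=n^{-1}\sum_{\mathcal O}w_i(X_i-\mu_w)^{\otimes2}$. Let $\mu_{\mathcal I}$ be the weighted mean over $\mathcal I$. Then
$$a(\mu_{\mathcal I}-\mu_w)=-\frac1n\sum_{\mathcal O}w_i(X_i-\mu_w), \tag{8}$$
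so the Cauchy–Schwarz inequality gives $a(\mu_{\mathcal I}-\mu_w)^{\otimes2}\preceq(b/a)\mathfrak B$. Moreover,
$$\frac1n\sum_{\mathcal I}w_i(X_i-\mu_{\mathcal I})^{\otimes2}\preceq\frac1n\sum_{\mathcal I}w_i(X_i-\mu_0)^{\otimes2}\preceq\mathfrak C_0 .$$
Adding these two contributions to $\mathfrak B$ and using (7), we obtain $\mathfrak S\preceq\mathfrak C_0+\mathfrak B/(1-\varepsilon)$.

Now multiply by $\mathfrak S^{k-1}$ and take traces. Balance means that $\operatorname{tr}(\mathfrak S^{k-1}\mathfrak B)\le\rho\|\mathfrak S\|_k^k$, so Hölder's inequality for Schatten norms gives
$$\|\mathfrak S\|_k^k\le\|\mathfrak S\|_k^{k-1}\|\mathfrak C_0\|_k+\theta\|\mathfrak S\|_k^k .$$
Thus $\|\mathfrak S\|_k\le\|\mathfrak C_0\|_k/(1-\theta)$. Let $u$ be a unit leading eigenfunction of $\mathfrak B$. By Jensen's inequality and $\mathfrak B\preceq\mathfrak S$,
$$\rho\|\mathfrak S\|_k^k\ge\operatorname{tr}(\mathfrak S^{k-1}\mathfrak B)\ge\|\mathfrak B\|\langle u,\mathfrak S^{k-1}u\rangle\ge\|\mathfrak B\|\langle u,\mathfrak Su\rangle^{k-1}\ge\|\mathfrak B\|^k .$$
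Therefore $\|\mathfrak B\|\le\Delta$.

Next we move the center to $\mu_0$. Cauchy–Schwarz gives $\|\mu_{\mathcal I}-\mu_0\|\le\sqrt{\lambda_1/a}$ and, from (8), $\|\mu_w-\mu_{\mathcal I}\|\le\sqrt{b\Delta}/a$. By (7), $(b/a)\lambda_1\le\varepsilon\lambda_1/(1-\varepsilon)\le\Delta$. Hence $\sqrt b\,\|\mu_w-\mu_0\|\le2\sqrt\Delta$. The weights only decrease, so by Minkowski's inequality the final weights satisfy
$$\frac1n\sum_{\mathcal O}\hat w_i\langle X_i-\mu_0,u\rangle^2\le\frac1n\sum_{\mathcal O}w_i\langle X_i-\mu_0,u\rangle^2\le9\Delta \tag{9}$$
for every unit vector $u$.

Put $z_i=\hat w_i$ on $\mathcal I$ and $z_i=0$ on $\mathcal O$. Then $n^{-1}\sum_i(1-z_i)^2\le1-|z|\le\gamma$, and
$$|\hat w|(\hat\mu-\mu_0)=-\frac1n\sum_{i=1}^n(1-z_i)(X_i^0-\mu_0)+\frac1n\sum_{\mathcal O}\hat w_i(X_i-\mu_0).$$
By Cauchy–Schwarz and (9), the two terms have norms at most $\sqrt{\gamma\lambda_1}$ and $3\sqrt{\varepsilon\Delta}$. Since $|\hat w|\ge1-\beta$, this proves (5).

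For (6), note that $\mathfrak S_{\hat w}\preceq n^{-1}\sum_i\hat w_i(X_i-\mu_0)^{\otimes2}$. So (9) gives
$$\langle\hat\phi_1,\mathfrak S_{\hat w}\hat\phi_1\rangle\le\lambda_1-(\lambda_1-\lambda_2)\big(1-\langle\hat\phi_1,\phi_1\rangle^2\big)+9\Delta. \tag{10}$$
The left side is at least $\langle\phi_1,\mathfrak S_{\hat w}\phi_1\rangle$. With $\xi_i=\langle X_i^0-\mu_0,\phi_1\rangle$, that quantity is at least
$$\min_t\frac1n\sum_iz_i(\xi_i-t)^2=\frac1n\sum_iz_i\xi_i^2-\frac1{|z|}\Big(\frac1n\sum_iz_i\xi_i\Big)^2\ge\lambda_1\Big(1-\sqrt{\kappa\gamma}-\frac\gamma{1-\gamma}\Big).$$
The last step applies Cauchy–Schwarz to $\sum_i(1-z_i)\xi_i^2$ and to $\sum_i(1-z_i)\xi_i=-\sum_iz_i\xi_i$. Together with (10), this proves (6). ∎

### Proof of Proposition 2

We first reduce (C1) to a counting statement. All the $y_v$ have squared norm $q$, so their distances are determined by their inner products. A finite multiset of vectors is determined by its moments. So it suffices to show that, for every loopless multigraph $F$ on $\{1,\dots,k\}$,
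$$h_F(v_1)=\sum_{v_2,\dots,v_k\in V}\ \prod_{\{i,j\}\in F}\langle y_{v_i},y_{v_j}\rangle$$
does not depend on $v_1$. The product runs over the edges of $F$, with multiplicity.

This sum factors over the connected components of $F$, and only the component of vertex 1 involves $v_1$. We may therefore assume that $F$ is connected and has at most $k$ vertices. Then only tuples contained in the same part as $v_1$, either $V_0$ or $V_1$, contribute.

*Part (a).* If $q=1$, take $A_0=A_1=(1)$. Otherwise let $\mathbb F$ be the field with $q$ elements, and let $\pi$ be the quotient map from its additive group onto a group $W$ of order $m$. Take $V_0=\mathbb F^k$ and $V_1=\mathbb F^k\times W$, regarded as disjoint, and define
$$s_0(t)=(t,t^3,\dots,t^{2k-1}),\qquad s_1(t)=\big(s_0(t),\pi(t^{2k+1})\big),\qquad t\in\mathbb F .$$
The map $s_0$ is the parity-check map of the classical BCH codes. For $r=0,1$, let row $v$ of $A_r$ have its ones in the columns $v+s_r(t)$, $t\in\mathbb F$. The maps $s_r$ are injective, so every row and column has $q$ ones.

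We claim that, for $l\le2k$,
$$\sum_{i=1}^ls_0(t_i)=0\iff\sum_{i=1}^ls_1(t_i)=0 .$$
The implication from right to left is trivial. Assume the left side, and let $E$ be the set of nonzero elements that occur an odd number of times among the $t_i$. Then $\sum_{t\in E}t^j=0$ for odd $j\le2k-1$. Squaring is additive in characteristic two, so the same holds for all $1\le j\le2k$. If $E$ were nonempty, the first $|E|$ of these equations would contradict the invertibility of a Vandermonde matrix. So $E$ is empty, and the right side follows.

Now $\langle y_u,y_v\rangle$ is the number of pairs $(t,t')$ with $u+v=s_r(t)+s_r(t')$. Assign such a pair $(t_e,t_e')$ to every edge $e$ of $F$. Given $v_1$, the assignment determines the other $v_i$ along a spanning tree. It is consistent exactly when
$$\sum_e\{s_r(t_e)+s_r(t'_e)\}=0$$
around each fundamental cycle, and $h_F(v_1)$ is the number of consistent assignments. A cycle has at most $k$ edges, so by the claim this number depends neither on $v_1$ nor on $r$. This proves (C1).

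The matrix $A_1$ is diagonalized by the characters $\chi$ of $V_1$, with eigenvalues $\sum_t\chi\{s_1(t)\}$. For nontrivial $\chi$ we have $\chi\{s_1(t)\}=(-1)^{\operatorname{Tr}f(t)}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$ and $f$ is a nonzero linear combination of $t,t^3,\dots,t^{2k+1}$. Weil's bound (Lidl and Niederreiter 1997, Theorem 5.38) states that
$$\Big|\sum_{t\in\mathbb F}(-1)^{\operatorname{Tr}f(t)}\Big|\le(\deg f-1)\sqrt q$$
for every polynomial $f$ of odd degree. This gives (C2) with $K=4k^2$.

*Part (b).* A connected $q$-regular bipartite graph is Ramanujan if its eigenvalues other than $\pm q$ have modulus at most $2\sqrt{q-1}$. We use two published results.

- If $p$ and $\ell$ are distinct primes congruent to 1 modulo 4, and $p$ is not a square modulo $\ell$, there is a $(p+1)$-regular bipartite Ramanujan graph with $\ell(\ell^2-1)$ vertices and girth at least $4\log_p\ell-\log_p4$ (Lubotzky et al. 1988).
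- Every regular bipartite Ramanujan graph of degree at least 3 has a two-fold cover that is again bipartite Ramanujan (Marcus et al. 2015).

By quadratic reciprocity and the prime number theorem for arithmetic progressions, we can choose such an $\ell$ between $p^k$ and $c_pp^k$, where $c_p$ depends only on $p$. Let $A_0$ be the biadjacency matrix of the resulting graph. Then $N=\ell(\ell^2-1)/2\le C_p^k$ for a suitable $C_p$, and the girth exceeds $2k$.

Let $A_1$ be obtained from $\log_2m$ successive Ramanujan two-fold covers. Then (C2) holds with $K=4$. Covers do not decrease the girth.

Let $F'$ be obtained from $F$ by inserting a vertex in the middle of each edge. Then $h_F(v_1)$ counts the homomorphisms from $F'$ to the bipartite graph that send vertex 1 to $v_1$. The cycles of $F'$ have length at most $2k$. Their images are closed walks shorter than the girth, so they lift to closed walks in the universal cover, which is the $q$-regular tree.

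Hence each homomorphism lifts uniquely once a lift of $v_1$ is fixed. So $h_F(v_1)$ equals the number of rooted homomorphisms from $F'$ to that tree, whatever $v_1$ is. This proves (C1). ∎

### Proof of Proposition 3

Put $\nu=(m+1)N$. Let $\bar y_0$, $\bar y_1$ and $\bar y$ be the averages of the $y_v$ over $V_0$, $V_1$ and $V$. If $\mathbf 1_0$ and $\mathbf 1_1$ are the indicators of the two blocks of coordinates, then
$$\bar y_0=\frac qN\mathbf 1_0,\qquad\bar y_1=\frac q{mN}\mathbf 1_1,\qquad\bar y=\frac q\nu(\mathbf 1_0+\mathbf 1_1).$$
In particular $\bar y$ is equidistant from all the $y_v$, and
$$\|\bar y_0-\bar y_1\|^2=\frac{(m+1)q^2}{mN},\qquad\|\bar y-\bar y_1\|^2=\frac{q^2}{m\nu}. \tag{11}$$

The clean sample consists of the $y_v$ with $v\in V_1$, together with $N$ copies of $\bar y_1$ and $n-\nu$ copies of $\bar y$. With $\eta=\nu/n$, its mean is $\mu_0=\eta\bar y_1+(1-\eta)\bar y$ and its covariance is
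$$\mathfrak C_0=\frac1n\sum_{v\in V_1}(y_v-\bar y_1)^{\otimes2}+\eta(1-\eta)(\bar y-\bar y_1)^{\otimes2}.$$
The two terms have orthogonal ranges. The first has rank at most $mN-1$, and norm at most $Kq/n$ by (C2). The second has norm $(1-\eta)q^2/(mn)$, which is zero if $n=\nu$ and at most $q/n$ if $m=q$. So $\lambda_1\le Kq/n$ and $\operatorname{rank}\mathfrak C_0\le mN$.

Replace the $N$ copies of $\bar y_1$ by the $y_v$ with $v\in V_0$. We show by induction that $L_t$ is constant on $V$. The copies of $\bar y$ always share a label. Group the tuples in (1) according to which positions are occupied by these copies. Within a group, the labels in the record are fixed, by the induction hypothesis. The distance matrix is determined by that of the remaining points, because $\bar y$ is equidistant from them. Finally, the distribution of this smaller matrix is a marginal of the $k$-profile in (C1). So $L_{t+1}$ is constant on $V$.

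All the $y_v$ therefore receive the same weight, and every estimator of order $k$ equals $\bar y$. By (11),
$$\|\bar y-\mu_0\|^2=\frac{\eta^2q^2}{m\nu}=\frac{\nu q^2}{mn^2}\ge\frac{Nq^2}{n^2}.$$
Multiplying all points by $\{n/(Kq)\}^{1/2}$ preserves the types and gives the result. ∎

### Proof of Proposition 4

We show by induction that $L_t(z+cy_v)$ does not depend on $v$, for every $z$ orthogonal to all the $y_v$. This is trivial for $t=0$.

Let $X_i=Z_i+cy_{U_i}$, $2\le i\le k$, be independent copies of $X$. By the induction hypothesis, the labels in the record of $z+cy_v$ are functions of $z,Z_2,\dots,Z_k$. With squares taken entrywise, the squared distances are
$$D^2(z,Z_2,\dots,Z_k)+c^2D^2(y_v,y_{U_2},\dots,y_{U_k}).$$
The second term is independent of the $Z_i$, and by (C1) its distribution does not depend on $v$. So neither does the distribution of the record. It follows that $w_P(X)$ is a function of $Z$ alone. ∎

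### Proof of Theorem 1

For the upper bound, take the stated $\beta$ in Proposition 1. Then
$$\rho=\max\{d^{-1/(k+1)}/4,\ 2\varepsilon(1-\varepsilon)\},\qquad\theta\le\max\{1/2,\ 2\varepsilon\}<1,$$
so the proposition applies. Both $1-\theta$ and $1-\beta$ are at least $(1-2\varepsilon)/2$. Also $\gamma\le5\varepsilon\psi$ and $(\rho d)^{1/k}\le\sqrt2\,\psi$, so $\Delta\le2^{3/2}\psi/(1-2\varepsilon)$. Now (5) gives the bound, because $2(\sqrt5+3\cdot2^{3/4})<15$.

For the lower bound, let $q_0$ be the largest power of two with $q_0^{k+1}\le d$. Thus $d<(2q_0)^{k+1}$. We choose $q$, $m$ and $n$ in two cases, always with $N=q^k$.

Suppose first that $q_0+1\le1/\varepsilon$. Take $q=m=q_0$ and $n=\lceil N/\varepsilon\rceil$, which is at least $(m+1)N$. Then $\varepsilon d<(2q)^{k+1}/q=2^{k+1}q^k$.

Suppose next that $q_0+1>1/\varepsilon$. Let $m$ be the smallest power of two with $m+1\ge1/\varepsilon$. Then $m\le q_0$ and $m+1<2/\varepsilon$. Let $q$ be the largest power of two with $mq^k\le d$, so that $q\ge q_0\ge m$, and take $n=(m+1)N$. Again $\varepsilon d<\varepsilon m(2q)^k<2^{k+1}q^k$.

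In both cases $mN\le d$, $\varepsilon/2\le N/n\le\varepsilon$, and $\psi\le2^{1+1/k}q<3q$. By Propositions 2(a) and 3, every estimator of order $k$ has
$$\|\hat\mu-\mu_0\|^2\ge\frac\varepsilon2\cdot\frac{\psi/3}{4k^2}>\frac{\varepsilon\psi}{25k^2}$$
on the resulting sample. ∎

### Proof of Theorem 2

If $k\ge\log d$, then $\psi\le e$. The first statement follows from Theorem 1, since $15\sqrt e<25$.

For the converse, fix a prime $p\equiv1\pmod4$ with $p+1>8M^2$. Let $m$ be the smallest power of two with $m+1\ge1/\varepsilon$, so that $m+1<2/\varepsilon$. Suppose that $\varepsilon d\ge2C_p^k$. Then the camouflage of Proposition 2(b) has $mN\le d$, and Proposition 3 with $n=(m+1)N$ gives
$$B_k(\varepsilon,d)^2\ge\varepsilon(p+1)/8>M^2\varepsilon .$$
So $B_k(\varepsilon,d)\le M\sqrt\varepsilon$ forces $\varepsilon d<(2C_p)^k$, and we can take $c_M=1/\log(2C_p)$. ∎

### Proof of Theorem 3

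Apply Proposition 2(b) with $p=17$, so that $q=18$ and $K=4$. We will show that $\varepsilon^*(\hat\phi_1)\le2N/d$, which gives the first statement with $C=2C_{17}$. This is trivial if $d<N$. Otherwise let $m$ be the largest power of two with $mN\le d$.

Put $\nu=(m+1)N$ and $c^2=2\nu/q^2$, and let $\phi$ be a unit vector orthogonal to all the $y_v$. The clean sample consists of the points $\pm\phi+cy_v$, $v\in V_1$, and $N$ copies of each of the points $\pm\phi+c\bar y_1$. Its covariance is
$$\phi^{\otimes2}+\frac{c^2}\nu\sum_{v\in V_1}(y_v-\bar y_1)^{\otimes2}.$$
So $\phi_1=\pm\phi$, $\lambda_1=1$, $\lambda_2\le2K/q=4/9$ and $\kappa=1$, and the rank is at most $mN\le d$. The sample belongs to $\mathcal T_k(d)$.

Replace the copies of $\pm\phi+c\bar y_1$ by the points $\pm\phi+cy_v$, $v\in V_0$. The proportion replaced is $1/(m+1)<2N/d$. By the proof of Proposition 4 with $Z=\pm\phi$, and by symmetry in the sign, all $2\nu$ points have the same type. Hence every covariance estimator of order $k$ is a positive multiple of the ordinary covariance
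$$\phi^{\otimes2}+\frac{c^2}\nu\sum_{v\in V}(y_v-\bar y)^{\otimes2}.$$
The second term annihilates $\phi$. Its norm is at least the between-group variance, which by (11) is
$$c^2\,\frac m{(m+1)^2}\,\|\bar y_0-\bar y_1\|^2=\frac{c^2q^2}\nu=2 .$$
So every leading eigenfunction is orthogonal to $\phi$.

For the second statement, let $\beta=.01$ and $\varepsilon=150^{-k}/(100\,d)$; smaller contaminations are included in this case. Then $(\rho d)^{1/k}=1/150$ and $\rho\le150^{-2}$. It follows that $9\Delta<.061$, $\sqrt{3\gamma}<.174$ and $\gamma/(1-\gamma)<.011$. The right side of (6) is therefore less than $1/4$. Since $\lambda_1-\lambda_2\ge1/2$, we conclude that $\langle\hat\phi_1,\phi_1\rangle^2>1/2$. ∎
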